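# Optimal Subadditive Functions with Small Generator Sets: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every rational mixed integer linear program with a finite optimum has an optimal generator subadditive function. We add to this theorem a guarantee on the number of generators. Let $m$ be the number of rows and $\kappa$ the fewest generators of an optimal function. Given the optimal value, an integer programming oracle and $\rho>1$, a randomized algorithm finds an optimal function with at most $\rho\kappa$ generators in time $(1-1/\rho)^{-m}$ times a polynomial. This gives ratio $O(m/\log m)$ in oracle polynomial time. Under an exponential time hypothesis for $\Sigma_2^p$, neither this ratio nor the exponent for fixed $\rho\ge2$ can be improved by more than a constant factor. For set partitioning, ratio $m^{1-\varepsilon}$ in oracle polynomial time would collapse the polynomial hierarchy.

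## 1 Introduction

An optimal dual vector of an LP certifies optimality, and it prices a new column with one inner product. This is why an LP with very many columns can be solved through small subproblems. In integer programming the dual object is a function, and its usefulness depends on how hard it is to evaluate. This paper asks how close to the simplest optimal function of a standard family we can get, and how large the integer subproblems solved along the way have to be.

We consider the problem

$$z^{\rm IP}=\min\{cx : Ax=b,\ x\in X\},\qquad X=\{x\in\mathbb R^n_+ : x_i\in\mathbb Z\text{ for } i\in I\},\tag{1}$$

where $A=(a_1,\dots,a_n)$ has $m$ rows and $I\subseteq N=\{1,\dots,n\}$. Throughout, the data are rational and $z^{\rm IP}$ is finite.

**Definition 1.** *Let $F$ be a real function on a set that contains $AX$ and is closed under addition. We call $F$ dual feasible if $F(0)=0$, $F(d+d')\le F(d)+F(d')$ on its domain, and $F(Ax)\le cx$ for all $x\in X$. It is an optimal subadditive function (OSF) if in addition $F(b)=z^{\rm IP}$.*

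Subadditive duality goes back to Johnson (1973). Klabjan (2002) introduced the generator subadditive functions $F_\alpha$. Such a function is encoded by a vector $\alpha\in\mathbb R^m$ and is evaluated by solving an IP on a set $E(\alpha)$ of columns, the generators. His main theorem states that every feasible set partitioning problem has an OSF of this form. The theorem was extended to IPs with nonnegative data by Klabjan (2007) and to (1) by Cheung and Moazzez (2016). Angulo et al. (2024) extend it, under regularity conditions, to conic and more general problems.

These theorems do not control $|E(\alpha)|$. For set partitioning, every sufficiently large multiple of the all-ones vector gives an OSF, but then every nonzero column is a generator. Klabjan (2002) stresses the need for a small generator set and obtains small ones in his experiments. We are not aware of an earlier method with a guarantee in terms of $\kappa$, the fewest generators of any OSF in the family.

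We give such guarantees, assuming that $z^{\rm IP}$ is known and that an IP solver is available as an oracle. For any target $L\ge\kappa$, our main algorithm finds an OSF with at most $L$ generators with probability at least $\frac12(1-\kappa/(L+1))^m$. It runs in oracle polynomial time and its integer subproblems have $O((L+m)\log n)$ columns. Repeating it polynomially often gives an OSF with $O(\kappa m/\log m)$ generators. We then show that this trade-off has the best possible order, under a complexity hypothesis stated in Section 2. Our results concern linear problems only.

Several of our tools come from the study of explicitly given linear systems. Amaldi and Kann (1998) use Helly's theorem to approximate the fewest violated inequalities within the dimension plus one. For equations in $d$ unknowns, Berman and Karpinski (2002) obtain ratio $O(d/\log d)$ by enforcing a random subsystem. Random sampling of LP constraints is analyzed by Clarkson (1995), Gärtner and Welzl (2001) and Campi and Garatti (2008). Our bound on the subproblem size is an $\varepsilon$-net argument, Haussler and Welzl (1987). The lower bounds follow the plan of Umans (1999), in which a witness is encoded by a small set so that much larger sets still encode few witnesses; see also Ta-Shma et al. (2007) and Dick and Umans (2009). In place of their dispersers and algebraic codes we hash prefixes, in the manner of a random tree code. Together with row aggregation, this brings the lower bound within a constant factor of the upper bound.

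Section 2 states the results. Section 3 gives the algorithms and their analysis, and Section 4 proves the lower bounds. We first recall the method from which we start.

### Klabjan's Algorithm

The algorithm of Klabjan (2002) first finds an optimal primal solution, so $z^{\rm IP}$ is known in its last stage. That stage maintains a set of columns that are allowed to be generators and maximizes $F_\alpha(b)$ under this restriction. This is an LP, which is solved by row generation. While its value is below $z^{\rm IP}$, the excluded column with the largest dual value is admitted. We use the same LP with different rules for choosing the excluded columns.

## 2 The Generator Subadditive Functions

For $\alpha\in\mathbb R^m$ let

$$F_\alpha(d)=\inf\{cx+\alpha(d-Ax) : Ax\le d,\ x\in X\},$$

defined for those $d$ for which the constraints are feasible. Let $N^-$ be the set of columns with a negative entry. The *generator set* is

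$$E(\alpha)=N^-\cup\{i\in N:\alpha a_i>c_i\}.$$

Setting $x_i=0$ for $i\notin E(\alpha)$ preserves feasibility and does not increase the objective, so only the generators matter. For set partitioning $N^-=\emptyset$, and $E(\alpha)$ and $F_\alpha(\mathbf 1)$ are those of Klabjan (2002).

Clearly $F_\alpha(b)\le z^{\rm IP}$. The recession cone of the constraints does not depend on $d$, so if $F_\alpha(b)$ is finite, then $F_\alpha$ is real valued. It is then dual feasible, see Angulo et al. (2024, Proposition 5). Hence $F_\alpha$ is an OSF exactly when $F_\alpha(b)=z^{\rm IP}$. We put

$$\kappa=\min\{|E(\alpha)| : F_\alpha(b)=z^{\rm IP}\}.$$

An *evaluation* of $F_\alpha$ solves the program defining $F_\alpha(b)$ on the columns $E(\alpha)$. It returns an optimal vertex of the mixed integer hull, or an extreme ray along which the objective is unbounded. We count an evaluation as one step. It can be carried out in polynomial time with an NP oracle. The encoding length of (1) is denoted by $\sigma$.

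**Theorem 1.** *There is a randomized algorithm that, given (1), $z^{\rm IP}$ and an integer $0\le L\le n$, takes $\sigma^{O(1)}$ steps and either reports failure or returns an $\alpha$ such that $F_\alpha$ is an OSF and $|E(\alpha)|\le L$. It evaluates only functions with at most*

$$\Lambda=L+8(L+m)\lceil\ln(n+1)\rceil$$

*generators. If $L\ge\kappa$, it succeeds with probability at least*

$$\frac12\prod_{j=1}^m\Big(1-\frac{\kappa}{L+j}\Big).$$

The success probability does not depend on the number of columns or on the size of the coefficients. For example, with $L=\kappa$ the expected number of runs needed is at most $2\binom{m+\kappa}{m}$. A weaker guarantee needs no randomness.

**Theorem 2 (Deterministic column selection).** *Given (1) and $z^{\rm IP}$, an $\alpha$ such that $F_\alpha$ is an OSF and $|E(\alpha)|\le m\kappa$ can be found in $\sigma^{O(1)}$ steps. Only functions with at most $m\kappa$ generators are evaluated.*

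We say that an algorithm *has ratio $\rho$* if, given (1) and $z^{\rm IP}$, it returns with probability at least $2/3$ an OSF $F_\alpha$ with $|E(\alpha)|\le\rho\kappa$. It may use randomness and an NP oracle.

**Corollary 1.** *For every $\rho>1$, ratio $\rho$ can be achieved in time $(1-1/\rho)^{-m}\sigma^{O(1)}$. For $\rho\ge2$ this is at most $4^{m/\rho}\sigma^{O(1)}$. For every fixed $\gamma>0$ and $m\ge2$, ratio $1+\gamma m/\ln m$ can be achieved in polynomial time.*

Since the algorithms may solve IPs, NP-hardness does not limit them. The relevant problem is the $\Sigma_2^p$-complete problem $\exists\forall$-SAT. Its input is a Boolean circuit $\varphi(\xi,\zeta)$ with $\xi\in\{0,1\}^\nu$, where $1\le\nu\le|\varphi|$. Call $\xi$ *valid* if $\varphi(\xi,\zeta)=1$ for all $\zeta$. The question is whether a valid $\xi$ exists.

Enumeration answers it with $2^\nu$ calls to an NP oracle. The following unproved assumption is an analogue, one level higher in the polynomial hierarchy, of the exponential time hypothesis of Impagliazzo and Paturi (2001).

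**Hypothesis H.** *There is a $\delta_0>0$ such that no bounded-error randomized algorithm with an NP oracle solves $\exists\forall$-SAT in time $2^{\delta_0\nu}|\varphi|^{O(1)}$.*

**Theorem 3 (Lower bounds).**

*(a) Suppose that for some $\varepsilon>0$ a polynomial time algorithm has ratio $m^{1-\varepsilon}$ on set partitioning problems. Then $\Sigma_2^p\subseteq{\rm BPP}^{\rm NP}$ and the polynomial hierarchy collapses.*

*(b) Under Hypothesis H, no polynomial time algorithm has ratio $o(m/\log m)$ on pure IPs with nonnegative data.*

*(c) Under Hypothesis H, there is no fixed $\rho\ge2$ for which ratio $\rho$ can be achieved on pure IPs with nonnegative data in time $2^{\delta_0m/(8\rho)}\sigma^{O(1)}$.*

### 2.1 Linear Programming and the Generator Subadditive Functions

Let $P=\operatorname{conv}\{x\in X:Ax\le b\}$. This is a pointed rational polyhedron with recession cone $\{r\ge0:Ar\le0\}$. Its vertices and its suitably scaled extreme rays have encoding length $\sigma^{O(1)}$; see Meyer (1974) and Conforti et al. (2014, Section 4.8). Thus $F_\alpha(b)\ge\eta$ if and only if

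$$\eta\le cx+\alpha(b-Ax)\qquad\text{for every vertex $x$ of $P$},\tag{2}$$

$$\alpha Ar\le cr\qquad\text{for every extreme ray $r$ of $P$}.\tag{3}$$

We recall why $\kappa$ is defined. A convex combination of points with $Ax\le b$ satisfies $Ax=b$ only if each of them does. Hence $z^{\rm IP}=\min\{cx:x\in P,\ Ax=b\}$, and this minimum is attained at a vertex of $P$. LP duality provides multipliers $\alpha$ for $Ax=b$ with $F_\alpha(b)=z^{\rm IP}$.

For the analysis we fix the generator set $E^*$ of an OSF with $|E^*|=\kappa$. Note that $N^-\subseteq E^*$. For $R\subseteq N$, let ${\rm LP}(R)$ be the problem of maximizing $\eta$ subject to (2), (3) and

$$\alpha a_i\le c_i\qquad i\in R,\tag{4}$$

$$-B\le\alpha_j\le B\qquad j=1,\dots,m.\tag{5}$$

To choose $B$, consider two systems in $\alpha$. The first is (2)–(4) with $\eta=z^{\rm IP}$ and $R=N\setminus E^*$. It is feasible by the choice of $E^*$. The second is $\alpha A\le c$. It is feasible because the LP relaxation of (1) is bounded, and it implies (3). Every inequality in these systems has encoding length $\sigma^{O(1)}$. Therefore both have solutions satisfying (5) for some $B=2^{\sigma^{O(1)}}$ that depends only on $\sigma$.

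With this $B$, every ${\rm LP}(R)$ is feasible and has value at most $z^{\rm IP}$. Moreover,

$$R\cap E^*=\emptyset\quad\Longrightarrow\quad{\rm LP}(R)\text{ has value }z^{\rm IP}.\tag{6}$$

Let $(\eta(R),\alpha(R))$ be the lexicographically largest feasible point of ${\rm LP}(R)$.

**Proposition 1.** *In $\sigma^{O(1)}$ steps we can compute $(\eta(R),\alpha(R))$ and an optimal dual solution of ${\rm LP}(R)$ with at most $m+1$ positive multipliers. Every $\alpha$ for which $F_\alpha$ is evaluated satisfies (4).*

*Proof.* We use Grötschel et al. (1988, Theorem 6.4.9 and Lemma 6.5.15). Suppose that a rational polyhedron is described by inequalities of bounded encoding length and that a separation oracle returns violated ones. Then in oracle polynomial time one can optimize a linear function over it, and find an optimal dual solution supported on linearly independent inequalities returned by the oracle.

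Our oracle first checks (4) and (5). Only if they hold does it evaluate $F_\alpha$, which either confirms (2) and (3) or yields a violated one. Here we use that the hull on the columns $E(\alpha)$ is a face of $P$, so its vertices and extreme rays are also those of $P$. The lexicographic maximum takes $m+1$ successive optimizations. ∎

## 3 Solution Methodology

By (6), we want a set $R$ that avoids $E^*$ and yet forces $\alpha(R)$ to satisfy $\alpha a_i\le c_i$ for almost all columns. We proceed in two stages. Stage 1 starts with a large $R$ and removes columns that obstruct optimality. It always produces an OSF. Stage 2 looks for an OSF with fewer generators by choosing $R$ at random, and it can also be run on its own. We begin with the estimate on which stage 2 rests.

### 3.1 Random Sampling and the Generator Subadditive Functions

Let $N'=N\setminus E^*$, and for $R\subseteq N'$ let $V(R)=\{i\in N':\alpha(R)a_i>c_i\}$. The next proposition is a form of the tail bounds of Gärtner and Welzl (2001) and Campi and Garatti (2008). We include a proof, since our LPs can be degenerate. We write ${\rm Bin}$ for a binomial random variable.

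**Proposition 2.** *Let $R$ contain each element of $N'$ independently with probability $q\in(0,1)$. For every integer $\ell\ge0$,*

$$\Pr[\,|V(R)|\le\ell\,]\ge\Pr[{\rm Bin}(\ell+m,q)\ge m].$$

*Proof.* Write the finitely many constraints of ${\rm LP}(N')$ as $g_ku\le h_k$, where $u=(\eta,\alpha)$. Let $w=(1,\varepsilon,\dots,\varepsilon^m)$. For small $\varepsilon>0$ and every $R\subseteq N'$, the point $(\eta(R),\alpha(R))$ is the unique maximizer of $wu$ over the constraints of ${\rm LP}(R)$. We may also assume that $w$ is not in the span of any $m$ of the $g_k$, because a proper subspace contains $w$ for only finitely many $\varepsilon$.

A *basis* is a set of $m+1$ constraints with linearly independent normals whose cone contains $w$. Its *point* is the one that satisfies them with equality. Increase the $h_k$ slightly so that

1. no point satisfies $m+2$ of the perturbed constraints with equality, and
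2. if the point of a basis violates a constraint before the perturbation, then its perturbed point violates the perturbed constraint.

The first property holds for generic increments, since any $m+2$ normals are linearly dependent. The second holds for small increments by continuity.

The perturbed ${\rm LP}(R)$ with objective $w$ is feasible, has a finite optimum, and has a constraint matrix of rank $m+1$. Hence it has a basis $J(R)$ whose point is feasible. All multipliers of this basis are positive, so the optimal point is unique. By property 1 the basis $J(R)$ is unique as well. By property 2 its unperturbed point is feasible for ${\rm LP}(R)$, and therefore equals $(\eta(R),\alpha(R))$.

Consider a basis $J$ that occurs as $J(R)$ for some $R$. Let $S_J$ be the set of columns whose constraints (4) belong to $J$. Let $T_J\subseteq N'$ be the set of columns whose perturbed constraints are violated by the perturbed point of $J$. Only (2) involves $\eta$, so $J$ contains a constraint (2), and $|S_J|\le m$. Property 2 gives $V(R)\subseteq T_{J(R)}$. By uniqueness, $J(R)=J$ if and only if $S_J\subseteq R$ and $R\cap T_J=\emptyset$. Therefore

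$$\Pr[J(R)=J]=q^{|S_J|}(1-q)^{|T_J|}.$$

After observing $J=J(R)$, toss a coin with heads probability $q$ until $m-|S_J|$ heads have appeared. Let $Y$ be $|T_J|$ plus the number of tails. Then $Y\ge|V(R)|$. Every outcome with $Y=j$ has probability $q^m(1-q)^j$, so

$$\Pr[Y=j]=\gamma_j\,q^m(1-q)^j,$$

where $\gamma_j$ does not depend on $q$. These probabilities sum to 1 for every $q$. Hence $\sum_j\gamma_jy^j=(1-y)^{-m}$ for $0<y<1$, and $\gamma_j=\binom{j+m-1}{j}$. Thus $Y$ is distributed as the number of tails before the $m$th head. That number is at most $\ell$ exactly when the first $\ell+m$ tosses contain at least $m$ heads. ∎

### 3.2 Stage 1: Obtaining an OSF with at Most $m\kappa$ Generators

Start with $G=N^-$ and solve ${\rm LP}(N\setminus G)$ by Proposition 1. If the value is $z^{\rm IP}$, return $\alpha(N\setminus G)$. Otherwise append to $G$ *all* columns whose constraints (4) have a positive multiplier, and repeat.

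*Proof of Theorem 2.* Let $S$ be the set appended in an iteration. At least one positive multiplier belongs to a constraint (2), so $|S|\le m$. The same dual solution shows that ${\rm LP}(S)$ has value less than $z^{\rm IP}$. By (6), $S$ contains a column of $E^*$, and this column was not yet in $G$.

Hence columns are appended at most $\kappa-|N^-|$ times, and throughout

$$|G|\le|N^-|+m(\kappa-|N^-|)\le m\kappa.$$

The returned vector and all evaluated vectors satisfy (4) for $R=N\setminus G$. Their generator sets are therefore contained in $G$. ∎

### 3.3 Stage 2: Reducing the Generator Set

Put the columns in uniformly random order. For each of the $n+1$ initial segments $R$ of this order, do the following.

1. Solve ${\rm LP}(R)$ by Proposition 1. If this calls for an evaluation with $|E(\alpha)|>\Lambda$, do not perform it and go on to the next segment.
2. If $\eta(R)=z^{\rm IP}$ and $|E(\alpha(R))|\le L$, return $\alpha(R)$.

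If no segment succeeds, report failure.

*Proof of Theorem 1.* The running time, the size of the evaluations and the correctness of a returned vector are immediate. It remains to bound the success probability. If $\kappa=0$, the segment $R=N$ succeeds. So let $1\le\kappa\le L$, and put

$$\ell=L-\kappa,\qquad p=\prod_{j=1}^m\frac{\ell+j}{L+j}=\binom{\ell+m}{m}\Big/\binom{L+m}{m},\qquad q_0=\frac{m+1}{4(L+m)}.$$

Generate the order by giving the columns independent uniform labels in $(0,1)$. Let $q$ be the smallest label in $E^*$, and let $R$ be the initial segment of the columns with labels below $q$. Given $q$, the set $R$ is distributed as in Proposition 2. By (6) we have $\eta(R)=z^{\rm IP}$. Also $E(\alpha(R))\subseteq E^*\cup V(R)$. So the algorithm succeeds if $|V(R)|\le\ell$ and this segment is not abandoned.

We first estimate the probability that $|V(R)|\le\ell$ and $q\ge q_0$. Draw $\ell+m$ auxiliary independent uniform labels. Together with those of $E^*$ they make $L+m$ labels. Let $\mathcal A$ be the event that the $m$ smallest of these are auxiliary. Then $\Pr[\mathcal A]=p$ and

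$$\Pr[\mathcal A\mid q]=\Pr[{\rm Bin}(\ell+m,q)\ge m].$$

Let $\theta$ be the $(m+1)$st smallest of the $L+m$ labels. On $\mathcal A$ we have $q\ge\theta$. The event $\mathcal A$ depends only on the relative order of the labels, so it is independent of $\theta$. The expected number of labels below $q_0$ is $(m+1)/4$, so Markov's inequality gives $\Pr[\theta<q_0]\le1/4$. By Proposition 2,

$$\Pr[\,|V(R)|\le\ell,\ q\ge q_0]\ \ge\ \Pr[\mathcal A,\ q\ge q_0]\ \ge\ \Pr[\mathcal A,\ \theta\ge q_0]\ \ge\ \tfrac34p.\tag{7}$$

Next we estimate the probability that $q\ge q_0$ and the segment is abandoned. In that case some $\alpha$ satisfies (4) and has $|E(\alpha)|>\Lambda$. The set $\{i\in N':\alpha a_i>c_i\}$ then has more than $\Lambda-\kappa$ elements and is disjoint from $R$.

As $\alpha$ ranges over $\mathbb R^m$, there are at most $(n+1)^m$ sets of this form. To see this, choose one $\alpha$ for each set and increase the $c_i$ slightly. The chosen points then lie in different open cells of an arrangement of at most $n$ hyperplanes. Such an arrangement has at most $\sum_{j\le m}\binom nj\le(n+1)^m$ cells.

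Given $q\ge q_0$, a fixed set with more than $\Lambda-\kappa$ elements misses $R$ with probability at most $e^{-q_0(\Lambda-\kappa)}\le(n+1)^{-2(m+1)}$. The probability in question is therefore at most $(n+1)^{-m-2}$. Each factor of $p$ is at least $1/(\kappa+1)\ge1/(n+1)$, so this is at most $p/4$. Subtracting it from (7) leaves $p/2$. ∎

*Proof of Corollary 1.* Run stage 1. Then run stage 2 independently $\lceil4(1-1/\rho)^{-m}\rceil$ times for each $L=0,\dots,n$, and return the OSF found with the fewest generators.

If $\rho\kappa\ge n$, the output of stage 1 suffices. Otherwise consider $L=\lfloor\rho\kappa\rfloor$. Since $\kappa/(L+1)<1/\rho$, each run for this $L$ succeeds with probability at least $\frac12(1-1/\rho)^m$. All of them fail with probability at most $e^{-2}<1/3$. The last two statements follow from $(1-1/\rho)^{-\rho}\le4$ for $\rho\ge2$ and from $(1-1/\rho)^{-m}\le e^{m/(\rho-1)}$. ∎

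## 4 Computational Complexity

Let $U=\{1,\dots,M\}$. A nondeterministic circuit with inputs $(s_v)_{v\in U}$ *accepts* $S\subseteq U$ if it outputs 1 on the incidence vector of $S$ for some value of its additional inputs. The size of a circuit counts its inputs and gates. For a family $\mathcal S$ of subsets of $U$ with $U\notin\mathcal S$, let

$$k(\mathcal S)=\min\{|\Gamma| : \Gamma\subseteq U\text{ is contained in no member of }\mathcal S\}.$$

We first express $k(\mathcal S)$ through $\kappa$, and then produce families with a large gap in $k(\mathcal S)$.

### 4.1 Circuits and the Generator Subadditive Functions

**Proposition 3.** *Let a nondeterministic circuit of size $s$ accept a family $\mathcal S$ with $U\notin\mathcal S$. In polynomial time we can construct a positive integer $W$ and*

*(i) a set partitioning problem with $O(s)$ rows,*

*(ii) a pure IP with nonnegative integer data and $M+O(\log s)$ rows.*

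*Both have 0/1 costs and $z^{\rm IP}=1$, and both satisfy $k(\mathcal S)W\le\kappa<(k(\mathcal S)+1)W$.*

*Proof.* We may assume that all gates are binary NAND gates. A *wire* is an input of the circuit or the output of a gate. Each gate has three *pins*, and each pin is attached to one wire.

Let $D$ be a set of rows, one for every wire, gate and pin. We define *circuit columns*, all of cost 0.

- A wire has a column for the value 0, covering its own row. It has a column for the value 1, covering its own row and the rows of its pins. For the output wire we keep only the column for the value 1.
- A gate has one column for each line of its truth table. It covers the row of the gate and the rows of the pins that have value 0 in this line.

An exact cover of $D$ selects a value for each wire and a line for each gate. A pin row is covered exactly once if and only if these choices agree at the pin. So the exact covers of $D$ by circuit columns are the accepting computations.

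Let $W=2^t-1$ be the smallest number of this form that exceeds the number of circuit columns by at least 2. Add the rows $U$ and a set $Z$ of $t$ further rows. The column for $s_v=1$ also covers $v\in U$, and the column of the output wire also covers all of $Z$. Finally add

- one column of cost 1 covering $D\cup U$,
- a unit column of cost 0 for each row of $Z$, and
- for each $v\in U$ and each nonempty $Z'\subseteq Z$, a column of cost 0 covering $\{v\}\cup Z'$. These $W$ columns are the *markers* of $v$.

With $b=\mathbf 1$ this is problem (i).

Consider an integer $x\ge0$ with $Ax\le b$ and $cx=0$ that covers $D$ exactly. It uses the output column, which fills $Z$, so it uses no marker. Hence the rows of $U$ that it covers form a member of $\mathcal S$. Conversely, every member of $\mathcal S$ arises from such an $x$. Since $U\notin\mathcal S$, no feasible solution has cost 0. The column of cost 1 and the unit columns of $Z$ form a feasible solution $x^*$. Thus $z^{\rm IP}=1$, and $F_\alpha$ is an OSF if and only if

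$$cx+\alpha(b-Ax)\ge1\qquad\text{for all integer $x\ge0$ with $Ax\le b$}.\tag{8}$$

For the upper bound, let $\Gamma$ attain $k(\mathcal S)$. Let $\alpha$ be 1 on $D\cup\Gamma$ and 0 elsewhere. The left side of (8) is a sum of nonnegative integers. If it were 0, then $x$ would have cost 0 and cover $D\cup\Gamma$, so $\Gamma$ would lie in a member of $\mathcal S$. Hence $F_\alpha$ is an OSF. Its generators are among the circuit columns, the column of cost 1 and the markers of the elements of $\Gamma$. There are fewer than $(k(\mathcal S)+1)W$ of these.

For the lower bound, let $F_\alpha$ be any OSF. Applying (8) to $x^*$ with one unit column removed gives $\alpha_j\ge0$ for all $j\in Z$. Let $\Gamma=\{v\in U:\alpha_v>0\}$. All markers of the elements of $\Gamma$ are generators. If $\Gamma\subseteq S$ for some $S\in\mathcal S$, then (8) applied to an accepting computation for $S$ gives $\sum_{v\in U\setminus S}\alpha_v\ge1$, which is impossible. So $|\Gamma|\ge k(\mathcal S)$ and $|E(\alpha)|\ge k(\mathcal S)W$.

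For (ii) we use the classical device of aggregating equations, see e.g. Bradley (1971). Number the rows of $D$ by $1,\dots,d$ and let $\beta=d+1$. Replace these rows by their sum with weights $\omega_j=\beta^{d+1}+\beta^j$.

Suppose that $y\in\mathbb Z^d_+$ and $\sum_j\omega_jy_j=\sum_j\omega_j$. The right side is less than $(d+1)\beta^{d+1}$, so $\sum_jy_j\le d<\beta$. Comparing digits in base $\beta$ gives $y=\mathbf 1$. Thus an integer $x\ge0$ satisfies the new row with equality if and only if it covers $D$ exactly. The preceding arguments now apply unchanged, with $\alpha$ equal to 1 on the new row in place of $D$. There are $M+t+1$ rows, and $t=O(\log s)$. ∎

### 4.2 Hashing the Prefixes of a Witness

**Proposition 4.** *Given an instance $\varphi$ of $\exists\forall$-SAT and a power of two $M\ge32$, a randomized algorithm constructs in time $(M|\varphi|)^{O(1)}$ a nondeterministic circuit of size $M(|\varphi|\log M)^{O(1)}$. The accepted family $\mathcal S$ does not contain $U$. If some $\xi$ is valid, then $k(\mathcal S)\le\nu$. If none is valid, then $k(\mathcal S)>M/4$ with probability at least $0.99$.*

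*Proof.* Identify the nonempty binary strings of length at most $\nu$ with distinct elements of the field with $2^\nu M$ elements. Choose a uniformly random polynomial $f$ of degree less than $6M$ over this field. For a string $\tau$, let $h(\tau)\in U$ be given by the first $\log_2M$ bits of $f(\tau)$. By interpolation, the values of $h$ on any $6M$ or fewer distinct strings are independent and uniform.

For $S\subseteq U$, let $T(S)$ be the set of nonempty strings of length at most $\nu$ all of whose nonempty prefixes are mapped into $S$ by $h$. Let $S\in\mathcal S$ if and only if

1. $S\ne U$,
2. $T(S)$ contains at most $3M$ strings of each length, and
3. no string of length $\nu$ in $T(S)$ is valid.

Suppose that $\xi$ is valid, and let $\Gamma$ be the set of hash values of its $\nu$ prefixes. If $S\supseteq\Gamma$, then $\xi\in T(S)$, so $S\notin\mathcal S$. Hence $k(\mathcal S)\le\nu$.

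Suppose now that no $\xi$ is valid, and fix $S$ with $|S|\le M/4$. Explore $T(S)$ from the empty string by testing $h(\tau)\in S$ for the two extensions $\tau$ of every string reached. When the $j$th test to succeed has been made, at most $2j$ tests have been made in all. So if $|T(S)|\ge3M$, then the number $Y$ of successes among the first $6M$ tests is at least $3M$.

The tests concern distinct strings. Each of the first $6M$ therefore succeeds with probability at most $1/4$, conditionally on the earlier outcomes. Hence $\mathbb E[3^Y]\le(3/2)^{6M}$ and

$$\Pr[\,|T(S)|\ge3M\,]\le(3/2)^{6M}\,3^{-3M}=(27/64)^M.$$

There are at most $2^M$ sets $S$, and $(27/32)^M<0.01$. So with probability at least $0.99$ every $S$ with $|S|\le M/4$ belongs to $\mathcal S$, and then $k(\mathcal S)>M/4$.

It remains to build the circuit. We use two standard constructions. First, $K$ records can be sorted by a network of $O(K\log^2K)$ comparators, Batcher (1968). Second, a polynomial of degree less than $K$ can be evaluated at $K$ points by a straight-line program with $K(\log K)^{O(1)}$ ring operations, von zur Gathen and Gerhard (2013, Chapter 10). This program needs no branching, because it divides only by monic polynomials.

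The circuit keeps the strings of $T(S)$ of the current length in $3M$ slots, each marked used or empty. It starts with the empty string. For each of the $\nu$ lengths it does the following.

- It forms the $6M$ extensions and computes their hash values by multipoint evaluation.
- It sorts the extensions by hash value together with the $M$ records $(v,s_v)$, placing each such record before the strings with hash value $v$. One pass along the sorted list gives each string $\tau$ its bit $s_{h(\tau)}$.
- It sorts again to bring the surviving extensions of used slots to the front, and rejects if there are more than $3M$.

At the end it guesses a $\zeta$ for each string $\xi$ in a used slot and checks that $\varphi(\xi,\zeta)=0$. It also checks that $S\ne U$. This circuit accepts exactly $\mathcal S$ and has the stated size. ∎

### 4.3 The Lower Bounds

*Proof of Theorem 3.* Given $\varphi$ and $M$, apply Propositions 4 and 3. Run an algorithm of ratio $\rho$ on the resulting problem, and suppose that

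$$\rho\,(\nu+1)\le M/4.\tag{9}$$

Answer yes if the output satisfies (8) and has at most $MW/4$ generators. Condition (8) is checked with one call to the NP oracle.

If some $\xi$ is valid, then $\rho\kappa<\rho(\nu+1)W\le MW/4$, and we answer yes with probability at least $2/3$. Otherwise $\kappa>MW/4$ with probability at least $0.99$, and in that case we answer no. So this procedure solves $\exists\forall$-SAT with bounded error, and it remains to choose $M$. Circuits $\varphi$ of bounded size can be handled by enumeration.

(a) We may assume $\varepsilon<1$. Use problem (i), and let $M$ be the least power of two with $M\ge32|\varphi|^C$. Then

$$m^{1-\varepsilon}(\nu+1)\le M^{1-\varepsilon}(|\varphi|\log M)^{O(1)}.$$

For a sufficiently large constant $C$, (9) holds for all large $|\varphi|$. The procedure takes polynomial time, so $\Sigma_2^p\subseteq{\rm BPP}^{\rm NP}\subseteq{\rm P}^{\rm NP}/{\rm poly}$. By the theorem of Karp and Lipton (1980), relativized to an NP oracle, this inclusion collapses the polynomial hierarchy to its third level.

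(b) Use problem (ii). The procedure takes time at most $(M|\varphi|)^C$ for a constant $C$. Let $M$ be the least power of two with $M\ge32\cdot2^{\delta_0\nu/C}|\varphi|$. Then $M\le m\le M+O(\log M)$ and $\nu+1=O(\log M)$. If $\rho=o(m/\log m)$, the left side of (9) is $o(M)$, so (9) holds for all large $|\varphi|$. The running time is $2^{\delta_0\nu}|\varphi|^{O(1)}$, contrary to Hypothesis H.

(c) Use problem (ii), and let $M$ be the least power of two with $M\ge\max\{32,4\rho(\nu+1)\}$. Then (9) holds and $M\le8\rho(\nu+1)$. Since $\rho$ is fixed, $m\le8\rho(\nu+1)+O(\log|\varphi|)$. The running time is

$$2^{\delta_0m/(8\rho)}|\varphi|^{O(1)}\le2^{\delta_0\nu}|\varphi|^{O(1)},$$

again contrary to Hypothesis H. ∎

Parts (b) and (c) use one row with large coefficients. For set partitioning we have excluded only the ratios $m^{1-\varepsilon}$, and we do not know whether $o(m/\log m)$ can be achieved there in polynomial time.
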